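\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\setlist{nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sm}{\smallsetminus}

\title{\textsf{Bounded orbits of relaxed projections onto affine subspaces:\\
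the exact trade-off between regularity and consistency}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bauschke and Tung recently showed that relaxed projections onto finitely many closed affine subspaces of a Hilbert space, applied in any order, produce bounded sequences if every subcollection of the parallel linear subspaces is regular.

We allow irregular subcollections. A finite combinatorial rule turns the list of these into a list of \emph{critical} subcollections. We prove that all orbits are bounded if and only if this holds for each critical subcollection; in particular, it suffices that each of them has a common point. Under the hypothesis of Bauschke and Tung, nothing is critical. For every possible list of irregular subcollections, we construct counterexamples which show that the rule is exact. This determines which combinations of regularity and intersection assumptions force boundedness.
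\end{abstract}

\section{Introduction}

Our standing assumptions are that
\begin{equation}
\boxed{\ \text{$(A_i)_{i\in I}$ is a finite family of closed affine subspaces of a real Hilbert space $X$}\ }
\end{equation}
and that
\begin{equation}
\boxed{\ \text{$A_i=a_i+L_i$ with $L_i$ linear and $a_i\in L_i^\perp$, \quad and \quad $\lambda\in\left]0,2\right[$.}\ }
\end{equation}
An \emph{orbit} is a sequence of the form
\begin{equation}\label{e:orbit}
x_{n+1}=(1-\lambda_n)x_n+\lambda_nP_{A_{i_n}}x_n,
\qquad x_0\in X,\quad i_n\in I,\quad \lambda_n\in[0,\lambda].
\end{equation}
For $\varnothing\neq J\subseteq I$, put $L_J:=\bigcap_{i\in J}L_i$ and $\rho_J:=\max_{i\in J}d_{L_i}$, and put $\rho_\varnothing:=0$. We call $J$ \emph{regular} if $d_{L_J}\leq\kappa\rho_J$ for some $\kappa>0$, and \emph{irregular} otherwise. We call $J$ \emph{consistent} if $\bigcap_{i\in J}A_i\neq\varnothing$. \emph{Innate regularity} means that no subset of $I$ is irregular.

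In finite dimensions all orbits are bounded, by work of Aharoni, Duchet and Wajnryb \cite{ADW} and of Meshulam \cite{Mesh}. The Hilbert space version is \cite[Corollary~4.3 in the numbering cited by \cite{RC}]{BT}:

\begin{fact}[Bauschke--Tung]\label{f:BT}
Under innate regularity, there is a constant $C$ such that every orbit satisfies $\|x_n\|\leq\|x_0\|+C$ for all $n$.
\end{fact}

Reem and Censor \cite{RC} have since added summable errors and string averaging, again under innate regularity. Some hypothesis is needed, because an irregular pair can have unbounded orbits \cite[Example~4.2]{BT2}. Yet no regularity is needed when $I$ is consistent. So there are two unrelated reasons for boundedness, and one may ask how they combine. A natural guess is that it suffices for each subset of $I$ to be regular or consistent. This turns out to be true for up to four subspaces and false for five.

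\emph{Our aim is to find all the ways in which regularity of some subsets and consistency of others force the orbits to be bounded.}

Given a list $\cS$ of sets that are allowed to be irregular, Definition~\ref{d:crit} produces a list of critical sets. Theorem~\ref{t:main} shows that boundedness has to be checked only on the critical sets, so that their consistency is sufficient. Fact~\ref{f:BT} is the case $\cS=\varnothing$. Theorem~\ref{t:sharp} shows, for every $\cS$, that boundedness can fail as soon as one critical set is allowed to be inconsistent. The two results combine into the characterization in Corollary~\ref{c:exact}.

The proof of Fact~\ref{f:BT} rests on a contraction estimate of G\"unt\"urk and Thao \cite{GT}, which requires innate regularity. We keep the induction of \cite{BT} and replace that estimate. The closest earlier work without innate regularity is Kopeck\'a's study \cite{Kop} of norm convergence for \emph{linear} subspaces. From it we take the idea of following, in a graph, the set of subspaces that an iterate nearly touches. The threshold between four and five subspaces also appears there. Her graph is a Johnson graph, and her characterization allows the subspaces to be shrunk. Here the irregular sets are prescribed exactly, which leads to a different graph and to different examples. We also adapt an argument of Sakai \cite{Sakai}, and the device behind the divergent products of Paszkiewicz, Kopeck\'a and M\"uller \cite{Pas,KM,KP}.

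Section~\ref{s:aux} contains preliminaries and the definition of critical sets. Section~\ref{s:lin} treats products of linear relaxed projectors. Boundedness is proved in Section~\ref{s:main} and optimality in Section~\ref{s:sharp}. Special cases and examples follow in Section~\ref{s:ex}. As in \cite{BC}, $P_C$ and $d_C$ denote the projector onto $C$ and the distance to $C$.

\section{Auxiliary results}\label{s:aux}

Set
\begin{equation}
\boxed{\ R_i:=(1-\lambda)\Id+\lambda P_{L_i},\qquad
T_i:=(1-\lambda)\Id+\lambda P_{A_i}=R_i+\lambda a_i.\ }
\end{equation}
These maps are nonexpansive. For $J\subseteq I$, let
\[
\beta(J):=\sup\big\{\|T_{i_n}\cdots T_{i_1}0\|\ \big|\ n\geq0,\ i_1,\dots,i_n\in J\big\}\in[0,+\infty].
\]
The following observations are elementary; the convexity argument in (iii) is that of \cite{BT}.

\begin{lemma}\label{l:beta}
Let $\varnothing\neq J\subseteq I$.
\begin{enumerate}[\rm(i)]
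\item If $J$ is consistent, then $\beta(J)<+\infty$.
\item If $\beta(J)=+\infty$, then every point starts an unbounded orbit with $i_n\in J$ and $\lambda_n\equiv\lambda$.
\item If $\beta(J)<+\infty$, then every orbit with indices in $J$ satisfies $\|x_n\|\leq\|x_0\|+\beta(J)$, and the equation $\sum_{i\in J}(x-P_{A_i}x)=0$ has a solution.
\item $\beta(\{i,j\})<+\infty$ if and only if the distance between $A_i$ and $A_j$ is attained.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): A common point $z$ is fixed by each $T_i$, so $\beta(J)\leq2\|z\|$.

(ii): Every product $T$ of the $T_i$ satisfies $\|Tx\|\geq\|T0\|-\|x\|$. Hence any finite piece of an orbit can be continued to a point of arbitrarily large norm.

(iii): Let $B$ be the closed convex hull of the points $T_{i_n}\cdots T_{i_1}0$. For $i\in J$, it is invariant under the affine map $T_i$, and so under convex combinations of $\Id$ and $T_i$. Thus orbits starting at $0$ stay in $B$, and nonexpansiveness gives the estimate. The average of the $T_i$, $i\in J$, has a fixed point in $B$ by the Browder--G\"ohde--Kirk theorem \cite{BC}. This point solves the equation.

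(iv): If $x$ solves the equation in (iii), then $P_{A_i}x-P_{A_j}x\perp L_i+L_j$, so these two points realize the distance. Conversely, let $p_i,p_j$ realize it. On their affine hull we have $T_kx=(1-\lambda)x+\lambda p_k$ for $k\in\{i,j\}$. As $|1-\lambda|<1$, the images of $p_i$ under all products form a bounded set, and so do those of $0$.
\end{proof}

A \emph{$K$-word} is a finite product of projectors $P_{L_i}$ with $i\in K$.

\begin{fact}[Halperin \cite{Hal}]\label{f:Hal}
If $K=\{i_1,\dots,i_k\}$, then $(P_{L_{i_k}}\cdots P_{L_{i_1}})^n\to P_{L_K}$ pointwise. In finite dimensions, $P_{L_K}$ is therefore a norm limit of $K$-words.
\end{fact}

Next is a finite-dimensional product formula of quantum Zeno type (compare \cite{BDS}).

\begin{lemma}\label{l:zeno}
Let $W_\eps$ be nonexpansive linear operators on a Euclidean space that depend smoothly on $\eps$ in a neighbourhood of $0$, with derivative $\dot W$ at $0$. Suppose that $W_0$ is the identity on a subspace $F$ and that $\|W_0\xi\|<\|\xi\|$ for $\xi\notin F$. Then $D:=P_F\dot W|_F$ is skew-symmetric, and for every $t>0$,
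\[
W_\eps^{\lfloor t/\eps\rfloor}\to e^{tD}P_F\quad\text{as }\eps\to0^+.
\]
\end{lemma}
\begin{proof}
For $\xi\in F$, the function $\eps\mapsto\|W_\eps\xi\|^2$ is maximal at $0$, so $\scal{D\xi}{\xi}=0$. A nonexpansive linear operator and its adjoint have the same fixed points. Hence $W_0$ maps $F^\perp$ into itself, with norm less than $1$. For $\xi\in F^\perp$ and every $k$, the upper limit of $\|W_\eps^{\lfloor t/\eps\rfloor}\xi\|$ is at most $\|W_0^k\xi\|$, so it is $0$. Define $B\colon F\to F^\perp$ by $(\Id-W_0)B=P_{F^\perp}\dot W|_F$. On $F$ we have
\[
W_\eps(\Id+\eps B)=\Id+\eps(D+B)+O(\eps^2)=(\Id+\eps B)e^{\eps D}+O(\eps^2).
\]
Iterating this $\lfloor t/\eps\rfloor$ times produces a total error $O(\eps)$.
\end{proof}

We turn to the combinatorial notion on which our results are based.

\begin{definition}[critical sets]\label{d:crit}
A \emph{pattern} is a collection $\cS$ of subsets of $I$, each with at least two elements. We build a graph $G$ by going through the sets $K\subseteq I$ in order of increasing cardinality. Let $G(K)$ be the graph induced on the vertices that are proper subsets of $K$; it is known by the time $K$ is reached. A connected component of $G(K)$ is \emph{covering} if the union of its members is $K$, and $K$ is \emph{covered} if there is such a component.
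\begin{itemize}
\item $K$ becomes a vertex if $K\in\cS$ and, in addition, $K$ is covered or $K\sm\{i\}\in\cS$ for some $i\in K$.
\item A vertex $K$ is joined to every vertex $K\sm\{i\}$ with $i\in K$, and to every member of every covering component of $G(K)$.
\end{itemize}
A set is \emph{critical} if it belongs to $\cS$ or is covered. We write $G[K]$ for the graph induced on all vertices contained in $K$.
\end{definition}

\begin{example}\label{ex:five}
Let $I=\{1,\dots,5\}$, and write $12$ for $\{1,2\}$, and so on. If $\cS=\{12,123,1234,1235\}$, then $G$ is the path with vertices $1234,123,1235$. The critical sets are the members of $\cS$ and $I$. If $\cS=\{123,1234,1235\}$, then $G$ consists of the isolated vertices $1234$ and $1235$, and $I$ is not critical.
\end{example}

\begin{lemma}\label{l:chain}
If $K$ is covered, then $\cS$ contains sets $J''\subset J'\subset J\subsetneq K$ with $|J|=|J'|+1=|J''|+2$. In particular, $|K|\geq5$.
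\end{lemma}
\begin{proof}
We may assume that no proper subset of $K$ is covered. A covering component of $G(K)$ has at least two vertices, hence an edge. Its larger end $J$ is not covered, so its smaller end is some $J'=J\sm\{i\}$. The vertex $J'$ is not covered either, so some $J''=J'\sm\{j\}$ with $j\in J'$ lies in $\cS$.
\end{proof}

\section{Products of linear relaxed projectors}\label{s:lin}

In this section,
\begin{equation}\label{e:pattern}
\boxed{\ \text{$\cS$ is a pattern that contains every irregular subset of $I$.}\ }
\end{equation}
A \emph{walk over $K$} is a finite sequence $\pi=(y_0,\dots,y_N)$ together with indices $i_n\in K$ such that $y_{n+1}=R_{i_n}y_n$. Let $\ind\pi$ be the set of indices used; the walk is \emph{complete} if $\ind\pi=K$. Its \emph{cost} is
$c(\pi):=\big(\sum_{n<N}d_{L_{i_n}}(y_n)^2\big)^{1/2}$.
Each step has length at most $2c(\pi)$, and both ends of a step with index $i$ lie within $c(\pi)$ of $L_i$. By Pythagoras,
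\begin{equation}\label{e:energy}
(\forall z\in L_K)\quad\|y_0-z\|^2-\|y_N-z\|^2=\lambda(2-\lambda)c(\pi)^2.
\end{equation}
Applying this to subwalks, with $z=P_{L_K}y$, gives
\begin{equation}\label{e:diam}
\diam\pi\leq2\big(d_{L_K}(y)+c(\pi)\big)\quad\text{for every term $y$ of $\pi$.}
\end{equation}

Without regularity, a walk may travel far at almost no cost. The graph $G$ records where this can happen.

\begin{definition}[drift]
A \emph{drift over $K$} is a sequence $(\pi_\nu)$ of walks over $K$ with $c(\pi_\nu)\to0$ and $\inf_\nu\diam\pi_\nu>0$. Put $\phi(y):=(\min\{1,d_{L_i}(y)\})_{i\in K}$. A \emph{contact set} of the drift is the zero set $\{i\in K\mid\omega_i=0\}$ of a limit $\omega=\lim_\nu\phi(p_\nu)$, where $p_\nu$ is a term of $\pi_\nu$.
\end{definition}

No contact set is lost on passing to a subsequence. An index used by every $\pi_\nu$ lies in a contact set of a suitable subsequence.

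\begin{proposition}\label{p:key}
Let $K\subseteq I$. There is a constant $C$ for which the following hold.
\begin{enumerate}[\rm(i)]
\item If $K$ is not a vertex, then $\diam\pi\leq C(\rho_K(y)+c(\pi))$ for every walk $\pi$ over $K$ and every term $y$ of $\pi$.
\item The contact sets of a drift over $K$ are vertices, and they lie in a single component of $G[K]$.
\item If $K$ is not covered, then every complete walk $\pi$ over $K$ has a term $y$ with $\rho_K(y)\leq Cc(\pi)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The case $K=\varnothing$ is trivial. Let $K\neq\varnothing$, and assume the result for all proper subsets of $K$.

\smallskip
\emph{Step 1. Let $(\pi_\nu)$ be a drift over $K$.}
\begin{enumerate}[(a)]
\item \emph{If $\rho_K\geq1$ at all terms of all $\pi_\nu$, then the contact sets are vertices in one component of $G(K)$.}
\item \emph{If {\rm(i)} holds for $K$, then they are vertices in one component of $G[K]$.}
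\end{enumerate}

Give $[0,1]^K$ the maximum norm. After passing to a subsequence, the finite sets $\phi(\pi_\nu)$ converge in the Hausdorff metric to a compact set $\Omega$. It is connected because the step lengths tend to $0$. Fix $\omega\in\Omega$, with zero set $Z$. We show that $Z$ is a vertex, and that the zero set of each $\omega'\in\Omega$ near $\omega$ is a vertex connected to $Z$ in $G[Z]$. Since $\Omega$ is connected, and $Z\neq K$ in case (a), this proves both claims.

In either case (i) is available for all subsets of $Z$, with a common constant $C\geq1$. Choose $r>0$ such that $3r$ is smaller than $1$, than $\inf_\nu\diam\pi_\nu$, and than each positive coordinate of $\omega$. Let $\omega'\in\Omega$ satisfy $\|\omega'-\omega\|<r/(2C)$. Its zero set $J$ is contained in $Z$. Take terms $p_\nu$ of $\pi_\nu$ with $\phi(p_\nu)\to\omega'$. Let $\pi'_\nu$ be the longest subwalk through $p_\nu$ that stays within distance $r$ of $p_\nu$. It is not all of $\pi_\nu$, so
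\[
\diam\pi_\nu'\geq r-2c(\pi_\nu).
\]
If $i\in\ind\pi'_\nu$, then $d_{L_i}(p_\nu)\leq r+c(\pi_\nu)$. Since $\omega_i'>2r$ for $i\notin Z$, we get $\ind\pi'_\nu\subseteq Z$ for large $\nu$. Along a subsequence, $S:=J\cup\ind\pi'_\nu\subseteq Z$ is constant. If a set $S'$ with $S\subseteq S'\subseteq Z$ were not a vertex, then (i) for $S'$, applied to $\pi'_\nu$ and $p_\nu$, would give $r\leq r/2$ in the limit. So all these sets are vertices, and $S$ is connected to $Z$ in $G[Z]$.

It remains to connect $J$ to $S$ when $J\neq S$. Grow a subwalk from the single term $p_\nu$ to $\pi'_\nu$, one step at a time. Let $\pi''_\nu$ be the last stage at which $J\cup\ind\pi''_\nu\neq S$. Along a subsequence,
\[
J\cup\ind\pi''_\nu=S\sm\{i\}
\]
for a fixed $i\in S\sm J$, and one end $q_\nu$ of $\pi''_\nu$ satisfies $d_{L_i}(q_\nu)\leq c(\pi_\nu)$. Because $\omega'_i>0$, a tail of $(\pi''_\nu)$ is a drift over $S\sm\{i\}$, and $J$ is one of its contact sets. Along a further subsequence, its contact sets have union $S\sm\{i\}$, and $(q_\nu)$ defines a contact set $H$. By (ii) for $S\sm\{i\}$, the sets $J$ and $H$ lie in one component of $G[S\sm\{i\}]$, and the union of that component is $S\sm\{i\}$.

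Now take the longest subwalk of $\pi''_\nu$ through $q_\nu$ that stays in a ball of small fixed radius about $q_\nu$. As above, for large $\nu$ it is a walk over $H$ with diameter bounded away from $0$. Also $\rho_{H\cup\{i\}}(q_\nu)\to0$. By (i), $H\cup\{i\}$ is a vertex, and it is joined to $H$. If $H\cup\{i\}=S$, we are done. Otherwise the component of $J$ in $G(S)$ is covering, so $J$ is joined to $S$.

\smallskip
\emph{Step 2: proof of {\rm(iii)}.} If no constant works, then rescaling gives complete walks $\pi_\nu$ with $\min_{\pi_\nu}\rho_K=1$ and $c(\pi_\nu)\to0$. Each $L_i$, $i\in K$, is within $c(\pi_\nu)$ of a term, so $\diam\pi_\nu\geq1-c(\pi_\nu)$. A subsequence is thus a drift whose contact sets have union $K$. By Step~1(a), $K$ is covered.

\smallskip
\emph{Step 3: proof of {\rm(i)}.} If $K\notin\cS$, use \eqref{e:diam} and regularity. Suppose that $K\in\cS$ is not a vertex. Then $K$ is not covered and each $K\sm\{i\}$ is regular. We adapt Sakai's argument for quasi-periodic products \cite{Sakai}. The constants $C_1,C_2,C_3$ below do not depend on the walk.

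Cut $\pi$ into consecutive shortest complete walks $\pi_1,\dots,\pi_k$ and an incomplete remainder. Each piece $\pi'$ is a walk over some $K\sm\{i\}$ followed by at most one step, which has index $i$. Hence \eqref{e:diam} yields
\begin{equation}\label{e:piece}
\diam\pi'\leq C_1\big(\rho_K(y)+c(\pi')\big)\quad\text{for every term $y$ of $\pi'$.}
\end{equation}
This settles the case $k=0$. Let $k\geq1$ and $c_l:=c(\pi_l)$. By (iii) and \eqref{e:piece},
\begin{equation}\label{e:block}
\diam\pi_l\leq C_2c_l\quad\text{and}\quad\max_{\pi_l}\rho_K\leq C_2c_l.
\end{equation}
Let $s_{l-1},s_l$ be the ends of $\pi_l$. Let $z$ be the last term of a piece $\pi_l$ of least cost, so that $\rho_K(z)\leq C_2c_l$ for all $l$. For a suitable $i$, the vector $s_{l-1}-s_l$ is the sum of a vector in $L_{K\sm\{i\}}^\perp$ and one in $L_i^\perp$, both of norm at most $\diam\pi_l$. By regularity of $K\sm\{i\}$, it follows that $|\scal{s_{l-1}-s_l}{z}|\leq C_3c_l^2$. From \eqref{e:energy} at the origin we obtain
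\[
\big|\|s_{l-1}-z\|^2-\|s_l-z\|^2\big|
=\big|\lambda(2-\lambda)c_l^2-2\scal{s_{l-1}-s_l}{z}\big|\leq(1+2C_3)c_l^2.
\]
Summing forwards and backwards from $z$ gives $\|s_l-z\|^2\leq(1+2C_3)c(\pi)^2$ for $0\leq l\leq k$. Together with \eqref{e:block}, and \eqref{e:piece} for the remainder at $y=s_k$, this bounds $\diam\pi$ by a constant times $c(\pi)$.

\smallskip
Finally, (ii) follows from (i) and Step~1(b).
\end{proof}

\begin{corollary}\label{c:contr}
If $K\neq\varnothing$ is not critical, then there is $q\in[0,1[$ such that $\|R_{i_n}\cdots R_{i_1}y\|\leq q\|y\|$ whenever $\{i_1,\dots,i_n\}=K$ and $y\in L_K^\perp$.
\end{corollary}
\begin{proof}
The walk $\pi$ from $y$ to $y':=R_{i_n}\cdots R_{i_1}y$ stays in $L_K^\perp$, and its norms do not increase. Since $K$ is regular and not covered, $\|y'\|\leq\kappa\min_\pi\rho_K\leq\kappa Cc(\pi)$. By \eqref{e:energy}, $\lambda(2-\lambda)\|y'\|^2\leq\kappa^2C^2(\|y\|^2-\|y'\|^2)$, which gives the claim.
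\end{proof}

\section{Boundedness without innate regularity}\label{s:main}

\begin{theorem}[main result: boundedness]\label{t:main}
Assume \eqref{e:pattern}. The following are equivalent.
\begin{enumerate}[\rm(i)]
\item There is a constant $C$ such that every orbit \eqref{e:orbit} satisfies $\|x_n\|\leq\|x_0\|+C$ for all $n$.
\item For each critical set $K$, all orbits with indices in $K$ are bounded.
\end{enumerate}
In particular, {\rm(i)} holds if each critical set is consistent or is a pair $\{i,j\}$ for which the distance between $A_i$ and $A_j$ is attained.
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). Assume (ii). Following the scheme of \cite{BT}, we prove $\beta(K)<+\infty$ by induction on $|K|$. We have $\beta(\varnothing)=0$, and critical sets are handled by Lemma~\ref{l:beta}(ii). Let $K\neq\varnothing$ be noncritical, take $q$ from Corollary~\ref{c:contr}, and put
\[
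b:=\max_{i\in K}\big(\beta(K\sm\{i\})+\lambda\|a_i\|\big)<+\infty.
\]
The maps $T_i$, $i\in K$, leave $L_K^\perp$ invariant. Cut a finite sequence of indices from $K$ into consecutive shortest blocks that use all of $K$, and a remainder that does not. If $T$ is the product belonging to a block or to the remainder, then $\|T0\|\leq b$. So for $x\in L_K^\perp$ we have $\|Tx\|\leq q\|x\|+b$ in the case of a block, and $\|Tx\|\leq\|x\|+b$ in the case of the remainder. Therefore $\beta(K)\leq b/(1-q)+b$.

Now (i) follows from Lemma~\ref{l:beta}(iii), and the last assertion from parts (i), (iii) and (iv) of that lemma.
\end{proof}

\section{Optimality of the critical sets}\label{s:sharp}

\begin{theorem}[main result: optimality]\label{t:sharp}
Let $\cS$ be any pattern on $I$ and let $U$ be critical. There are closed affine subspaces $(A_i)_{i\in I}$ of $\ell^2$ such that:
\begin{enumerate}[\rm(i)]
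\item the irregular sets are exactly the members of $\cS$;
\item a nonempty set is consistent if and only if it does not contain $U$;
\item for every $\lambda\in\left]0,2\right[$, every point starts an unbounded orbit with $i_n\in U$ and $\lambda_n\equiv\lambda$.
\end{enumerate}
\end{theorem}

The example will be an orthogonal sum of finite-dimensional ones. When $U\notin\cS$, we first use idealized operators, called moves, to carry a vector around a covering component of $G(U)$ without loss of norm. The affine version of this round trip gains a fixed amount each time. We then replace the moves by products of projectors, keeping the sets outside $\cS$ uniformly regular.

\subsection*{Models and couplings}

A \emph{model} is a Euclidean space with subspaces $(L_i)_{i\in I}$, each given by linear equations. Let $\gamma$ be the largest number in $\left]0,1\right]$ such that
\[
\gamma\, d_{L_J}^2\leq\sum_{i\in J}d_{L_i}^2\qquad\text{for all nonempty }J\notin\cS.
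\]
This inequality passes to orthogonal sums. If the equations depend smoothly on a parameter and $\dim L_J$ is constant, then $P_{L_J}$ is smooth in that parameter. If this holds for all nonempty $J\notin\cS$, then every $P_{L_i}$ is smooth and $\gamma$ is continuous. Indeed, $\gamma$ is determined by the least positive eigenvalues of the operators $\sum_{i\in J}P_{L_i^\perp}$, and these operators have constant rank.

Write $\RR_0^K:=\{w\in\RR^K\mid\sum_iw_i=0\}$. For $K\in\cS$, put
\[
K^+:=\{H\in\cS\mid K\subseteq H,\ |H\sm K|\leq1\}.
\]
Let $H\in K^+$, and let $g$ be a linear functional that vanishes on $L_i$ for all $i\notin H$. The \emph{coupling $(K,H,g)$ with parameter $\eps$} adds a variable $w\in\RR_0^K$ to the model, and adds to the equations of $L_i$
\begin{equation}\label{e:coupling}
w_i=\eps g\ \text{ if } i\in K,\qquad
\text{nothing if } i\in H\sm K,\qquad
w=0\ \text{ if } i\notin H.
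\end{equation}

\begin{lemma}\label{l:coupling}
After a coupling, $\dim L_J$ is independent of $\eps$ for all nonempty $J\notin\{K,H\}$. If $\eps\neq0$, the new $L_K$ is $(L_K\cap\ker g)\times\{0\}$.
\end{lemma}
\begin{proof}
If $J\not\subseteq H$, then $g$ vanishes on the old $L_J$, and the new one is $L_J\times\{0\}$. If $J\subseteq H$ and $K\not\subseteq J$, then the functionals $w_i$, $i\in J\cap K$, are independent on $\RR_0^K$, so the dimension grows by $|K|-1-|J\cap K|$. For the last claim, sum the equations over $i\in K$.
\end{proof}

\subsection*{The initial model}

In this subsection and the next, $U$ is covered. A \emph{link} is a triple $(J,K,J')$ whose \emph{label} $K$ is a vertex of $G$ and which is of one of two kinds:
\begin{itemize}
\item \emph{horizontal}: $K$ is not covered, and $J,J'\in K^+$;
\item \emph{vertical}: $K$ is covered, one of $J,J'$ (the \emph{upper} end) lies in $K^+$, and the other (the \emph{lower} end) lies in a covering component of $G(K)$.
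\end{itemize}

\begin{lemma}\label{l:links}
Let $K\subseteq I$, let $\cC$ be a covering component of $G(K)$, and let $J_0\in\cC$. There are links $(J_{k-1},K_k,J_k)$, $1\leq k\leq s$, with all entries in $\cC$, such that $s\geq2$, $J_s=J_0$ and $\bigcup_kK_k=K$.
\end{lemma}
\begin{proof}
Let $H\in\cC$. Any two members of $H^+\cap\cC$, equal or not, are connected by one horizontal link or by two vertical links with label $H$. In the second case the intermediate set is a subset of $H$ joined to $H$, so it lies in $\cC$. This accounts for the edges between sets that differ in one element. Every other edge is itself a vertical link, labelled by its larger end. Now traverse $\cC$ from $J_0$ back to $J_0$, visiting all vertices, and insert at each vertex $H$ a connection from $H$ to itself with label $H$.
\end{proof}

We construct a finite set of \emph{nodes}. Each node $y$ has a \emph{type} $J_y$, which is a vertex of $G$, and a linear form $\ell_y$ in variables $w^\alpha$ introduced along the way.

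Suppose that the type of a node $y_0$ lies in a covering component of $G(K)$. A \emph{tour $\alpha$ for $K$ based at $y_0$} is created as follows. Take links as in Lemma~\ref{l:links} with $J_0=J_{y_0}$. Create new nodes $y_1,\dots,y_{s-1}$ of types $J_1,\dots,J_{s-1}$, and put $y_s:=y_0$. Call $y_{k-1}\to y_k$ a \emph{move} with label $K_k$; it is horizontal or vertical according to its link. Create a variable $w^\alpha\in\RR^K_0$. Partition $K$ into possibly empty sets $\Delta_k\subseteq K_k$, and put
\[
\ell_{y_k}:=\ell_{y_{k-1}}+\sum_{i\in\Delta_k}w_i^\alpha.
\]
This agrees with $y_s=y_0$ because $\sum_{i\in K}w_i^\alpha=0$.

Start with one node $o$, whose type lies in a covering component of $G(U)$, and put $\ell_o:=0$. Create a tour for $U$ based at $o$. We call it the \emph{root tour} and denote its variable by $w^0$. Then, for each vertical move that arises, create a tour for its label, based at its lower node. The labels in a tour for $K$ are proper subsets of $K$, so the process stops.

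Let $E_0$ be the space whose coordinates are the $w^\alpha$ and one real number $x_y$ for each node $y$. We regard coordinates as linear functionals. Let $e_y$ be the vector with $x_y=1$ and all other coordinates $0$. Fix $\sigma>0$ so small that
\[
\sum_yx_y^2+\sum_\alpha|w^\alpha|^2+2\sigma\sum_yx_y\ell_y
\]
is positive definite, and take this form as the squared norm. Then $\|e_y\|=1$ and $\scal{e_y}{\cdot}=x_y+\sigma\ell_y$. Along a tour $\alpha$ we thus have
\begin{equation}\label{e:gain}
\scal{e_{y_k}-e_{y_{k-1}}}{\cdot}=x_{y_k}-x_{y_{k-1}}+\sigma\sum_{i\in\Delta_k}w^\alpha_i.
\end{equation}
In the \emph{initial model}, $L_i\subseteq E_0$ is defined by the following equations:
\begin{itemize}
\item $x_y=0$ for each node $y$ with $i\notin J_y$;
\item $w^0_i=0$ if $i\in U$;
\item for each vertical move, with label $K$, upper node $u$ and associated tour $\alpha$, the equations of the coupling $(K,J_u,x_u)$ in the variable $w^\alpha$, with parameter $0$.
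\end{itemize}

To a move $u\to v$ with label $K$ we assign an operator, both in this model and in its later modifications. Let $N:=L_K\cap\ker x_u\cap\ker x_v$. If $K\subseteq J_u$, take $f_u\in L_K$ with $x_u(f_u)=1$ and $x_v(f_u)=0$; such a vector is unique modulo $N$. Otherwise take $f_u:=e_u$. Define $f_v$ symmetrically. Let $\hat f_u,\hat f_v$ be the normalized projections of $f_u,f_v$ onto $N^\perp$, and put
\begin{equation}\label{e:move}
M:=P_N+\scal{\cdot}{\hat f_u}\hat f_v.
\end{equation}
Then $M$ is nonexpansive, both $M$ and $M^*$ fix $N$ pointwise, and $\|M\xi\|=\|\xi\|$ exactly when $\xi\in N+\RR f_u$.

In the initial model one can take $f_u=e_u$ and $f_v=e_v$. The equations $x_y=0$ will never be changed, and linear independence of functionals on $L_K$ is an open condition. Hence $M$ remains defined, and varies smoothly, under small smooth changes of $P_{L_K}$.

Call a tour $\alpha$ for $K$ \emph{intact} if $e_y\in L_{J_y}$ for all its nodes and $w^\alpha_i$ vanishes on $L_i$ for all $i\in K$. Initially every tour is intact. Let $M_k$ and $N_k$ belong to the $k$th move of an intact tour. The functional \eqref{e:gain} vanishes on $N_k$, so the unit vectors $e_{y_{k-1}}$ and $e_{y_k}$ have the same projection onto $N_k$. Therefore
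\begin{equation}\label{e:carry}
M_ke_{y_{k-1}}=e_{y_k}\quad\text{and}\quad M_k^*e_{y_k}=e_{y_{k-1}}.
\end{equation}

\subsection*{Replacing moves by words}

\begin{proposition}\label{p:words}
There is $\gamma_*>0$ with the following property. For every $\eta>0$ there is a model on a Euclidean space containing $E_0$ in which:
\begin{enumerate}[\rm(i)]
\item $\gamma>\gamma_*$;
\item the variable $w^0$ occurs only in the original equations $w_i^0=0$ of $L_i$, $i\in U$;
\item for each move of the root tour, with label $H$ and initial operator $M$, some $H$-word $W$ satisfies $\|W|_{E_0}-M\|<\eta$.
\end{enumerate}
\end{proposition}
\begin{proof}
We modify the initial model finitely many times. New variables are always attached orthogonally, with their standard norm, and old functionals are extended by zero. The variable $w^0$ never enters a new equation, so (ii) will hold.

A newly attached coupling with parameter $0$ gives the orthogonal sum of the old model and a model on $\RR^K_0$ that depends only on the two sets involved. Choose $\gamma_*>0$ below the constant $\gamma$ of the initial model and below those of these finitely many summands. In such an orthogonal sum, the projectors and the move operators restrict to the old ones.

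We treat the labels one at a time, in order of nonincreasing cardinality. Between treatments we maintain (i) and a weak form of (iii): the factors of $W$ may also be current operators of moves whose labels are untreated subsets of $H$. The weak form is trivial at the start, and it is (iii) at the end.

All factors are nonexpansive and the inequality in (iii) is strict. By telescoping, each factor may therefore be replaced by a nonexpansive operator that is close enough to it on the previous space. In particular, a sufficiently small change of a parameter is harmless for (i), for the factors $P_{L_i}$, and for the moves with a label $J$, provided that $\dim L_J$ and the dimensions belonging to sets outside $\cS$ stay constant.

Let $K$ be the next label.

\medskip
\emph{Case 1: $K$ is covered.} All moves with label $K$ are vertical. Give their couplings a common parameter $\eps$ in place of $0$. Their variables occur in no other equation, so Lemma~\ref{l:coupling} applies: $\dim L_J$ can change only for $J\in K^+$. The only untreated label in $K^+$ is $K$. So it suffices to approximate the operator at $\eps=0$ of each move with label $K$ by admissible products, for all small $\eps>0$.

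Fix such a move, with upper node $u$ and lower node $v$. Let $\alpha$ be its tour, with nodes $v=y_0,\dots,y_s=v$ and labels $K_k\subsetneq K$. Put
\[
W_\eps:=M_s^\eps\cdots M_1^\eps,\qquad F:=L_K+\RR e_v,
\]
where objects written without $\eps$ refer to $\eps=0$. In either case of this proof, the treatment of a label $K'$ brings a coordinate $x_y$ into new equations only if $K'\subseteq J_y$. The types in $\alpha$ are proper subsets of $K$, so $\alpha$ is still intact at $\eps=0$.

We check the hypotheses of Lemma~\ref{l:zeno}. Each $x_{y_k}$ vanishes on $L_K$, so $\bigcap_kN_k=L_K$. By \eqref{e:carry}, $W_0$ is the identity on $F$. Conversely, let $\|W_0\xi\|=\|\xi\|$. Then $\xi=\zeta+te_{y_0}$ with $\zeta\in N_1$, and $M_1\xi=\zeta+te_{y_1}\in N_2+\RR e_{y_1}$. Since $x_{y_1}$ vanishes on $N_1$ and on $N_2$, we get $\zeta\in N_2$. Continuing in this way gives $\zeta\in L_K$, so $\xi\in F$.

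To compute $D=P_F\dot W|_F$, let $\xi\in L_K$. Choose a vector $z_k$ supported on the variables of the couplings with parameter $\eps$, such that for each such coupling $(K,J_{u'},x_{u'})$, with variable $w^{\alpha'}$,
\[
w_i^{\alpha'}(z_k)=x_{u'}(\xi)\qquad(i\in K_k).
\]
This is possible because $K_k\neq K$. Then $\xi+\eps z_k\in N_k^\eps$, so this vector is fixed by $M_k^\eps$. Differentiation gives $\dot M_k\xi=(\Id-M_k)z_k$, and hence
\[
\dot W\xi=\sum_{k=1}^sM_s\cdots M_{k+1}(\Id-M_k)z_k.
\]
This vector is orthogonal to $L_K$, because every $M_k^*$ fixes $L_K$ pointwise. By \eqref{e:carry} and \eqref{e:gain},
\[
\scal{\dot W\xi}{e_v}=\sum_{k=1}^s\scal{z_k}{e_{y_k}-e_{y_{k-1}}}=\sigma|K|\,x_u(\xi).
\]
So the skew-symmetric operator $D$ is nonzero and vanishes on $N=L_K\cap\ker x_u$, which has codimension two in $F$. Thus $e^{tD}$, $t>0$, runs through all rotations of the plane $F\cap N^\perp$. This plane contains $\hat f_u$ and $\hat f_v$, and $L_K=N\oplus\RR\hat f_u$. For a suitable $t>0$, the operator \eqref{e:move} therefore equals
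\[
e^{tD}P_FP_{L_K}\ \text{ if the move is }u\to v,\qquad
P_{L_K}e^{tD}P_F\ \text{ if it is }v\to u.
\]
First approximate $P_{L_K}$ by a fixed $K$-word (Fact~\ref{f:Hal}), which is continuous in $\eps$. Then replace $e^{tD}P_F$ by $W_\eps^{\lfloor t/\eps\rfloor}$, using Lemma~\ref{l:zeno}. This completes Case~1.

\medskip
\emph{Case 2: $K$ is not covered.} All moves with label $K$ are horizontal, and $J:=K\sm\{i_0\}\in\cS$ for some $i_0\in K$. We proceed in four steps. Steps (b)--(d) are a version of the device of \cite{Pas,KM,KP}, arranged so that regularity is lost only for $J$ and $K$.

(a) For each node $y$ of a move with label $K$, we need a functional $g_y$ that equals $x_y$ on $L_K$ and vanishes on $L_i$ for all $i\notin K$. If $J_y=K$, take $g_y:=x_y$. If $J_y=K\cup\{j\}$ with $j\notin K$, attach a new coupling $(J_y,J_y,x_y)$ with variable $w$ and a small parameter $\eps\neq0$. This is harmless, as $J_y$ belongs to $\cS$ and is not an untreated label. On $L_K$ we have $w_j=-|K|\eps x_y$, so $g_y:=(x_y-w_j/\eps)/(1+|K|)$ has both properties.

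(b) Consider the operator \eqref{e:move} of a move with label $K$. Here $N$ has codimension two in $L_K$. Let $\theta$ be the angle between $\hat f_u$ and $\hat f_v$, and let $h_0=\hat f_u,\dots,h_n=\hat f_v$ be equally spaced on the arc between them. Then
\[
P_{N+\RR h_n}\cdots P_{N+\RR h_0}=P_N+\cos^n(\theta/n)\scal{\cdot}{\hat f_u}\hat f_v\to M\quad\text{as }n\to\infty.
\]
Each $N+\RR h_l$ has the form $L_K\cap\ker g$, with $g$ a linear combination of $g_u$ and $g_v$. So we can replace all moves with label $K$ by products of finitely many projectors $Q_k:=P_{L_K\cap\ker g_k}$, $1\leq k\leq r$, where each $g_k$ vanishes on $L_i$ for all $i\notin K$.

Let $Y$ be the present subspace $L_J$. During (c) and (d) we freeze the operators of the moves with label $J$, extending them by zero to the new variables.

(c) Attach a variable $t\in\RR^r$. With a new parameter $\eps$, add the equations
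\[
t_k=\eps^{r+1-k}g_k\qquad(1\leq k\leq r)
\]
to $L_i$ for each $i\notin J$. At $\eps=0$ this is an orthogonal sum with a model in which $\gamma=1$. For other $\eps$, all subspaces are transformed by one and the same shear, so no dimension changes. The new $L_J$ is $Y\times\RR^r$.

Let $\Pi_k$ be the projector onto $Y\times\{t\mid t_1=\dots=t_k=0\}$, and let $P_\eps$ be the projector onto the new $L_K$. Identify functionals with vectors, and write $b\otimes b:=\scal{\cdot}{b}b$. Since $L_K\subseteq L_J$, and $t_l=\eps^{r+1-l}g_l$ on $L_K$, we have
\[
P_\eps\Pi_kP_\eps=P_\eps-\sum_{l\leq k}\eps^{2(r+1-l)}(P_\eps g_l)\otimes(P_\eps g_l)=(\Id-\delta B_\eps)P_\eps.
\]
Here $\delta:=\eps^{2(r+1-k)}$, the operator $B_\eps$ commutes with $P_\eps$, and $B_\eps\to B_0:=(P_0g_k)\otimes(P_0g_k)$ as $\eps\to0$. Hence, for $\tau>0$,
\[
(P_\eps\Pi_kP_\eps)^{\lfloor\tau/\delta\rfloor}\to e^{-\tau B_0}P_0\quad\text{as }\eps\to0^+.
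\]
The limit tends to $Q_k$, extended by zero, as $\tau\to\infty$. Fix a large $\tau$ and then a small $\eps>0$, and replace each $Q_k$ by the corresponding power. Then replace $P_\eps$ by a $K$-word.

(d) It remains to remove the factors $\Pi_k$, which we also extend by zero to further variables. Each $t_k$ vanishes on $L_i$ for $i\notin K$. For $k=1,\dots,r$ in turn, do the following. Attach the coupling $(J,K,t_k)$, with a nonzero parameter that is small enough for the products built so far. By Lemma~\ref{l:coupling}, only the dimensions of $L_J$ and $L_K$ depend on this parameter, and $L_J$ becomes the range of $\Pi_k$. Now replace $\Pi_k$ by a $J$-word.

At the end, $L_J=Y\times\{0\}$. So the frozen operators are again the current operators of their moves. This completes Case~2.
\end{proof}

\subsection*{Assembling the example}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
For $K\in\cS$ and $\eps\in[0,1]$, let $E(K,\eps)$ be the model on $\RR\times\RR_0^K$ with
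\[
L_i=\{w_i=\eps x\}\ \text{ for }i\in K,\qquad L_i=\{x=0\}\ \text{ for }i\notin K.
\]
Only $\dim L_K$ depends on $\eps$, so $\gamma$ is bounded away from $0$. For $\eps>0$ we have $L_K=\{0\}$, while $\rho_K(1,0)=O(\eps)$.

For $j\in U$, let $p_j\in\RR^U_0$ have entry $1-|U|$ at $j$ and entry $1$ elsewhere. If $U\in\cS$, regard $p_j$ as a vector of $E(U,\eps)$ with $x=0$. If $U\notin\cS$, regard it as a vector supported on $w^0$ in a model from Proposition~\ref{p:words}. In both cases $p_j-p_{j'}\in L_i$ whenever $i\notin\{j,j'\}$. Hence
\begin{equation}\label{e:affine}
A_i:=p_j+L_i\qquad(j\in U\sm\{i\})
\end{equation}
does not depend on $j$, and $p_j\in\bigcap_{i\neq j}A_i$.

We claim that, as $\eps$ or $\eta$ tends to $0$, suitable products of the $P_{A_i}$, $i\in U$, take $0$ to points of arbitrarily large norm. If $U\in\cS$, then $\bigcap_{i\in U}A_i=\{(-1/\eps,0)\}$, and Fact~\ref{f:Hal} applies.

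If $U\notin\cS$, let $y_k$, $K_k$ and $M_k$ be the nodes, labels and initial operators of the root tour. Put $z_k:=p_j$ for some $j\in U\sm K_k$, and define $V_k\xi:=z_k+M_k(\xi-z_k)$ on $E_0$. By \eqref{e:carry} and \eqref{e:gain},
\[
\scal{V_k\xi}{e_{y_k}}=\scal{\xi}{e_{y_{k-1}}}+\sigma|\Delta_k|,
\qquad\text{so}\qquad
\scal{(V_s\cdots V_1)^n0}{e_o}=n\sigma|U|.
\]
Replacing $M_k$ by the $K_k$-word from Proposition~\ref{p:words} turns $V_k$ into a product of projectors $P_{A_i}$, because $z_k\in A_i$ for $i\in K_k$. For fixed $n$, the resulting error tends to $0$ with $\eta$. This proves the claim.

For each $n\geq1$, choose such a model in which a point of norm at least $4^n$ is reached. Let $X\cong\ell^2$ be the orthogonal sum of these models and of all $E(K,1/n)$ with $K\in\cS$ and $n\geq1$. Let $L_i$ be the sum of the corresponding subspaces. The constants $\gamma$ have a positive lower bound, so the sets outside $\cS$ are regular. The summands $E(K,1/n)$ make each $K\in\cS$ irregular. This is (i).

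Let $\bar p_j\in X$ have component $2^{-n}p_j$ in the $n$th chosen model, and $0$ in the other summands. Define $A_i\subseteq X$ by \eqref{e:affine}, with $\bar p_j$ in place of $p_j$. Then $I\sm\{j\}$ is consistent for each $j\in U$. The projectors act componentwise, so their products reach norms at least $2^n$ from $0$. Since $T_i^k\to P_{A_i}$ pointwise as $k\to\infty$, we get $\beta(U)=+\infty$ for every $\lambda$. Lemma~\ref{l:beta} now gives (iii) and shows that $U$ is inconsistent, which completes (ii).
\end{proof}

\begin{corollary}[characterization]\label{c:exact}
Let $\cS$ be a pattern and let $\mathcal N$ be any collection of nonempty subsets of $I$. The following are equivalent.
\begin{enumerate}[\rm(i)]
\item In every real Hilbert space, if the nonempty sets outside $\cS$ are regular and the members of $\mathcal N$ are consistent for a family $(A_i)_{i\in I}$, then all orbits of that family are bounded.
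\item Every critical set is contained in a member of $\mathcal N$.
\end{enumerate}
\end{corollary}
\begin{proof}
If (ii) holds, apply Theorem~\ref{t:main}. If it fails for a critical set $U$, apply Theorem~\ref{t:sharp} to $U$.
\end{proof}

\section{Special cases and limiting examples}\label{s:ex}

\subsection*{Criteria that do not mention the graph}

\begin{corollary}\label{c:simple}
The conclusion of Fact~\ref{f:BT} holds in each of the following cases.
\begin{enumerate}[\rm(i)]
\item $|I|\leq4$ and every irregular set is consistent.
\item Every irregular set is consistent, and there are no three nested irregular sets of consecutive cardinalities.
\item The infinite-dimensional members of $(A_i)_{i\in I}$ have a common point.
\end{enumerate}
Moreover, if all sets with at least three elements are regular, then that conclusion holds if and only if the distance between $A_i$ and $A_j$ is attained for all $i,j$.
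\end{corollary}
\begin{proof}
Let $\cS$ consist of the irregular sets and apply Theorem~\ref{t:main}. In (i), (ii) and the last statement, no set is covered, by Lemma~\ref{l:chain}. Necessity in the last statement follows from Lemma~\ref{l:beta}(iv).

For (iii), let $j\in J$ with $\dim L_j<+\infty$. On $L_j$ the seminorms $d_{L_J}$ and $\rho_J$ have the same kernel, so they are equivalent there. Comparing $x$ with $P_{L_j}x$ shows that $J$ is regular. Hence irregular sets, and therefore critical sets, involve only infinite-dimensional members.
\end{proof}

\subsection*{Five subspaces}

\begin{example}
Apply Theorem~\ref{t:sharp} to the first pattern of Example~\ref{ex:five}, with $U=I$. We obtain five closed affine subspaces of $\ell^2$ such that any four have a common point, the whole family is regular, and some sequence of unrelaxed projections is unbounded. So Corollary~\ref{c:simple}(i) does not extend to $|I|=5$. By the second pattern of Example~\ref{ex:five}, the single additional assumption that $\{1,2\}$ is regular would restore boundedness.
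\end{example}

\subsection*{Final remarks}

\begin{remark}[errors and string averaging]
The extensions in \cite[Theorems~3 and~5]{RC} persist whenever Theorem~\ref{t:main}(ii) holds. Let $x_{n+1}=V_nx_n+r_n$, where each $V_n$ is a convex combination of products of relaxed projectors with parameters in $[0,\lambda]$. Each $V_n$ is nonexpansive and preserves the set $B$ from the proof of Lemma~\ref{l:beta}(iii). Comparison with $V_{n-1}\cdots V_00$ gives
$\|x_n\|\leq\|x_0\|+\beta(I)+\sum_{k<n}\|r_k\|$.
\end{remark}

\begin{remark}[scope]
Corollary~\ref{c:exact} concerns hypotheses that specify which sets are regular and which are consistent. A particular family may have bounded orbits on an inconsistent critical set for other reasons. Theorem~\ref{t:main} reduces the question to such sets, and Lemma~\ref{l:beta}(iv) decides it for pairs; we do not give a geometric criterion for larger ones. Also, Proposition~\ref{p:key} is proved by compactness, so the constant in Theorem~\ref{t:main} is not explicit.
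\end{remark}

\end{document}
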